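# Inference for Production Frontiers under Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the production frontier when every output is observed with noise whose distribution is unknown and may be skewed. We show that a separation of scales between noise and inefficiency identifies the frontier, locate the threshold at which identification is lost, and determine the exact minimax exponent, which is given by a harmonic measure. When the noise is small, an explicit combination of first-stage estimates attains the minimax rate under local smoothness alone and yields normal confidence intervals. Both results allow a growing number of outliers.

## 1 Introduction

A production frontier gives the largest output obtainable from given inputs. Its estimators are driven by the firms that report the highest outputs, and these reports are the most likely to be inflated by error. Envelopment methods leave the distribution of inefficiency free and assume that there is no noise. Stochastic frontier methods admit noise, but typically take it to be Gaussian, or at least symmetric.

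Liu, Yang and Zhang (2017), henceforth LYZ, combine several extreme quantile estimates whose distances from the frontier follow a known pattern. The combination corrects their bias and is meant to withstand a fixed number of outliers. In this article, we ask whether combining estimates can recover the frontier when *all* observations are wrong, by errors known only to have mean zero and a bounded scale.

Our answer rests on the following observation. Let $\theta$ be the frontier at $x$. Among firms using at most $x$, the logarithm of the moment generating function of output has the form

$$
\theta s+\underbrace{\text{const}-\alpha\log s+\sum_{j\ge1}a_js^{-j}}_{\text{inefficiency}}+\underbrace{\sum_{j\ge2}b_js^j}_{\text{noise}}. \tag{1.1}
$$

The inefficiency expansion is valid for large $s$, say $s>\tau$. The noise expansion is valid for $s<1/\sigma$, where $\sigma$ is the scale of the noise. When the two ranges overlap, the frontier is the one coefficient to which neither source contributes.

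We obtain three results.

First, for noise of fixed size, the frontier is identified if $\sigma\tau<1$ and is not identified if $\sigma\tau>1$. In the first case the minimax error is

$$
n^{-(1-\kappa(\sigma\tau))/2+o(1)},
$$

where $\kappa\in(0,1)$ is a harmonic measure and $\kappa(\rho)\sim4\sqrt{\rho/\pi}$ as $\rho\to0$. The rate is polynomial throughout the identified region, although both distributions are nonparametric and neither is symmetric.

Second, if the inefficiency distribution has only finite smoothness near the frontier, point identification fails. We find the minimax error as a joint function of the sample size, the noise level and the number of outliers. One estimator attains it without knowing the last two or the extreme value (EV) index.

Third, the combination behind this estimator is asymptotically normal. With one input, a smooth technology and a density that jumps at the frontier, it gives confidence intervals of length $O_p(n^{-1/2})$ under noise of size $n^{-a}$. Here $a>0$ can be arbitrarily small if the noise has enough moments. In the same setting, a fixed number of extreme quantiles tolerates only noise of size $o(n^{-1/2})$.

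Without noise, Cazals, Florens and Simar (2002), Aragon, Daouia and Thomas-Agnan (2005) and Daouia, Florens and Simar (2010) reduce frontier estimation to estimating the endpoint of output given $X\le x$. We use their reduction. Hall (1982) obtains fast endpoint rates from an expansion of the tail. Girard, Guillou and Stupfler (2012) estimate an endpoint by combining high-order moments so that the EV index cancels. Our estimator in Section 4 extends their device to cancel an unknown noise as well.

With noise, Aigner, Lovell and Schmidt (1977) specify both distributions parametrically. Goldenshluger and Tsybakov (2004), Kneip, Simar and Van Keilegom (2015) and Brunel, Klusowski and Yang (2021) allow general latent distributions under Gaussian noise and obtain logarithmic rates. Delaigle and Hall (2016) and Florens, Simar and Van Keilegom (2020) allow unknown noise that is symmetric. Ben-Moshe and Genesove (2026) dispense with symmetry by using panel data. We use a single cross section and place the restriction on the regularity of inefficiency.

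The closest work is Hall and Simar (2002). They stress that errors in productivity data are often asymmetric and that the frontier is then generally unidentified. For a density with a jump, they reduce the effect of small noise from order $\sigma$ to $\sigma^2$, and with refinements to $\sigma^3$ or less. The small-noise formulation is theirs. To our knowledge, the sharp error in that formulation, the identification threshold and the exact exponent are new.

Several tools are borrowed. Splitting (1.1) into positive and negative powers is a Wiener–Hopf factorization. Harmonic measure governs the stability of analytic continuation (Trefethen, 2020), and related arguments give minimax exponents in Polyanskiy, Suresh and Wu (2017). Our bandwidth rule is a variant of Lepski (1991), and our lower bounds for outliers adapt the two-point argument of Chen, Gao and Ren (2018).

Section 2 describes the model. Section 3 treats noise of fixed size. Section 4 gives the explicit estimator and its confidence interval, and Section 5 concludes. The Appendix contains the proofs.

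The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend on the fixed constants of the model class, but not on $n$ or on the member of the class. We write $\rightsquigarrow$ for weak convergence.

## 2 Setup

Let $X\in\mathbb R_+^d$ be the inputs, $Y^*$ the true output (possibly in logarithms), and $\psi$ the frontier. Fix $x$ and write $\theta=\psi(x)$. Inequalities between vectors are componentwise.

**Assumption 1.** The triples $(X_i,Y_i^*,\varepsilon_i)$, $i\le n$, are i.i.d. The function $\psi$ is nondecreasing, $Y^*\le\psi(X)$, and $\mathbb P(X\le x)=p_0>0$.

**Assumption 2.** The noise $\varepsilon$ has mean zero and is independent of $(X,Y^*)$. The researcher sees the pairs $(X_i,Y_i)$, where $Y_i=Y_i^*+\varepsilon_i$, after at most $r=r_n$ of them have been replaced by outliers. The replacement may be random and may depend on the whole sample. We have $r_n/n\to0$.

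Define the shortfall $W=\theta-Y^*$. Its distribution is always taken conditionally on $X\le x$, so that $W\ge0$ and

$$
Y=\theta-W+\varepsilon.
$$

Put $G(u)=\mathbb P(W\le u)$, $\mathcal L(s)=\mathbb Ee^{-sW}$ and $M(s)=\mathbb Ee^{s\varepsilon}$. We consider two classes. In both, $-1/\alpha$ is the EV index.

**Assumption 3** (fixed noise). For given $\sigma,\tau>0$ and $B\ge3$:

1. $\mathbb E\exp(|\varepsilon|/\sigma)\le2$.
2. For real $s>\tau$,
$$
\log\mathcal L(s)=-\alpha\log(s/\tau)+\sum_{j\ge0}a_js^{-j},\qquad 0<\alpha\le B,\quad |a_j|\le B\tau^j.
$$
3. $\mathbb EW^2\le(B/\tau)^2$ and $|\theta|\le B/\tau$.

Part 1 is the usual bound on the sub-exponential norm. It allows skewed, multimodal and discrete noise.

Part 2 holds for some $\tau$ and $B$ whenever $W$ has density $u^{\alpha-1}g(u)$, with $g$ entire of exponential type and $g(0)>0$. This follows by integrating the power series of $g$ term by term. Examples are the gamma distributions, all continuous phase-type distributions, and their convolutions.

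For instance, take log output, a Cobb–Douglas frontier, independent inputs that are uniform on intervals starting at zero, and independent gamma inefficiency. Then $W$ is a gamma variable plus independent exponentials, and $\tau$ can be taken as the largest of their rates. Six of the fifteen simulation designs in LYZ have this form.

**Assumption 4** (small noise). Fix $\gamma>0$, $B\ge2$, an integer $q\ge2$, and a compact interval $\mathcal A\subset(0,q)$. Let $J=\lceil\gamma\rceil-1$ and $\alpha\in\mathcal A$.

1. $\mathbb E|\varepsilon|^q\le\sigma^q$, where $\sigma=\sigma_n\to0$.
2. There are coefficients with $c_0\ge1/B$ and $|c_j|\le B$ such that
$$
\Big|G(u)-\sum_{j=0}^Jc_ju^{\alpha+j}\Big|\le Bu^{\alpha+\gamma},\qquad 0\le u\le1.
$$

Assumption 4.2 restricts $G$ only near zero. Smooth technologies satisfy it, including those with half-normal inefficiency.

**Proposition 2.1.** *Suppose $\psi$ is infinitely differentiable near $x$, with positive partial derivatives. Let $U=\psi(X)-Y^*$. Suppose $(X,U)$ has density $u^{\alpha_0-1}g(x',u)$ near $(x,0)$, where $\alpha_0>0$, $g$ is infinitely differentiable and $g(x,0)>0$. Then, for every $\gamma$, Assumption 4.2 holds for some $B$ with $\alpha=\alpha_0+d$.*

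The value of $\alpha$ is that found by Daouia, Florens and Simar (2010). In particular, a density that is bounded at the frontier gives $\alpha\ge2$.

For either class, we define the minimax error as

$$
\mathcal R_n=\inf\Big\{e>0:\ \inf_{\hat\theta}\sup\mathbb P(|\hat\theta-\theta|>e)\le\tfrac14\Big\}.
$$

The inner infimum is over all estimators. The supremum is over all distributions in the class and all ways of inserting outliers. Under Assumption 4, the class is taken with a given $\alpha$.

## 3 Asymptotic Properties

For $0<\rho<1$, consider the vertical strip with a half disc removed,

$$
D_\rho=\{s\in\mathbb C:\ -1<\operatorname{Re}s<0,\ |s|>\rho\}.
$$

Let $\omega_\rho$ be the bounded harmonic function on $D_\rho$ that equals $0$ on the two imaginary rays and $1$ on the semicircle and on the line $\operatorname{Re}s=-1$. Define

$$
\kappa(\rho)=\min_{\rho<t<1}\omega_\rho(-t). \tag{3.1}
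$$

Lemma A.2 shows that $\kappa$ is continuous and nondecreasing, and that

$$
\rho\le\kappa(\rho)<1,\qquad \kappa(\rho)\le4\sqrt{\rho/\pi},\qquad \kappa(\rho)\sim4\sqrt{\rho/\pi}\quad(\rho\to0). \tag{3.2}
$$

For a distribution $P$ in the class, let $\varphi_P(iy)=\mathbb E[e^{iyY}\mid X\le x]$. Let $\hat\varphi$ be its empirical version, and set

$$
\|f\|=\sup_{y\in\mathbb R}\frac{|f(iy)|}{|1+iy|},\qquad \delta_n=\max\{n^{-1/2},r_n/n\}.
$$

Fix a sequence of members of the class whose transforms are dense for this norm. Let $\tilde\theta$ be the frontier value of the first member whose distance from $\hat\varphi$ is within $1/n$ of the infimum. Let $\mathrm{CI}_n$ be the convex hull of the frontier values of all $P$ in the class with $\|\hat\varphi-\varphi_P\|\le\delta_n\log(1/\delta_n)$.

**Theorem 3.1.** *Consider the class defined by Assumptions 1–3.*

1. *If $\sigma\tau>1$, two members of the class have the same distribution of $(X,Y)$ and different values of $\theta$.*
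2. *If $\sigma\tau<1$, then $\theta$ is identified and*
$$
\mathcal R_n=\delta_n^{\,1-\kappa(\sigma\tau)+o(1)}.
$$
3. *If $\sigma\tau<1$, the estimator $\tilde\theta$ attains this rate. The interval $\mathrm{CI}_n$ has length at most $\delta_n^{1-\kappa(\sigma\tau)+o(1)}$, and its coverage tends to one uniformly over the class.*

We make three remarks. First, the exponent depends only on the product $\sigma\tau$. Without outliers, the error is at most $n^{-1/2+2\sqrt{\sigma\tau/\pi}+o(1)}$. The root-$n$ rate is approached as the scales separate, but is never attained. Up to $\sqrt n$ outliers leave the exponent unchanged.

Second, the domain in (3.1) has a direct meaning. The data reveal the transform on the imaginary axis. The singularities due to inefficiency lie in the disc, and those due to noise lie beyond the line. Extracting the coefficient of $s$ in (1.1) requires a contour that passes between the two, and $\kappa$ is the loss of precision at the best crossing point.

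Third, the bounds $\sigma$ and $\tau$ are identifying assumptions. They state which scales count as noise and which as inefficiency. Part 1 shows that a statement of this kind cannot be avoided.

## 4 Inference

We now work under Assumption 4 and construct an explicit estimator. For a bandwidth $h$, a pilot estimate $b$ and $t>0$, let

$$
\hat S(t)=\sum_{i=1}^ne^{tY_i/h}\,1\{X_i\le x,\ Y_i\le b+2h\}.
$$

Each $(h/t)\log\hat S(t)$ is a smoothed maximum of the feasible outputs. These are our first-stage estimates.

Take $L=J+q+1$ distinct positive numbers $t_1,\dots,t_L$, and choose weights satisfying

$$
\sum_lv_l\log t_l=0,\qquad \sum_lv_lt_l^{\,j}=1\{j=1\}\quad(-J\le j\le q-1). \tag{4.1}
$$

This system has a unique solution. Indeed, the derivative of a nonconstant combination of $\log t,t^{-J},\dots,t^{q-1}$ has at most $L-2$ positive zeros, so the combination has at most $L-1$. Define

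$$
\hat\theta(h,b)=h\sum_{l=1}^Lv_l\log\hat S(t_l), \tag{4.2}
$$

with $\hat\theta(h,b)=b$ if the sums are empty. For example, $J=0$ and $q=2$ allow the choice $h\log\{\hat S(1)\hat S(4)/\hat S(2)^2\}$.

To select $h$ and $b$, let $h_j=2^{-j}h_0$. The constants $h_0$ and $C_0$ below are specified in Appendix C. They depend only on $(\gamma,q,B,\mathcal A,p_0)$ and the nodes.

1. Let $b_0$ be the $\lceil a_*n\rceil$-th largest output among firms with $X_i\le x$, where $a_*=p_0(h_0/2)^q/(8B)$. Put $\hat\theta_0=\hat\theta(h_0,b_0)$.
2. Let $\hat\theta_j$ be the point closest to $\hat\theta(h_j,\hat\theta_{j-1})$ in the interval $\hat\theta_{j-1}\pm8C_0h_{j-1}^{1+\gamma}$.
3. Stop at the first $j$ with $h_j\le n^{-1/(2\gamma)}$, and call the result $\hat\theta$.

The procedure uses none of $\alpha$, $\sigma$ and $r$. Define

$$
R_n=n^{-\frac{1+\gamma}{\alpha+2\gamma}}+\sigma^{\frac{q(1+\gamma)}{q+\gamma}}+\Big(\frac rn\Big)^{\frac{1+\gamma}{\alpha+\gamma}}. \tag{4.3}
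$$

**Theorem 4.1.** *Consider the class defined by Assumptions 1, 2 and 4.*

1. *Uniformly over the class, $\hat\theta-\theta=O_p(R_n)$.*
2. *For every $\alpha\in\mathcal A$ and all small $\sigma>0$, two members have the same distribution of $(X,Y)$ and values of $\theta$ that differ by $\sigma^{q(1+\gamma)/(q+\gamma)}$.*
3. *If $\alpha>2$, then $\mathcal R_n\asymp R_n$. If $\alpha=2$, then $cR_n/\sqrt{\log n}\le\mathcal R_n\le CR_n$.*

The three terms in (4.3) are the costs of sampling, noise and outliers. Noise leaves the rate unchanged up to $\sigma\asymp n^{-(q+\gamma)/(q(\alpha+2\gamma))}$, and outliers do so up to $r\asymp n^{\gamma/(\alpha+2\gamma)}$.

For example, take $\alpha=2$, $\gamma=2$ and four moments. The error is $O_p(n^{-1/2})$ with noise of size $n^{-1/4}$ and $n^{1/3}$ outliers. By contrast, if $\varepsilon=\pm\sigma$ and $\sigma\gg n^{-1/\alpha}$, any fixed number of top order statistics lie within $O_p(n^{-1/\alpha})$ of $\theta+\sigma$. Methods based on them then estimate the wrong point.

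Next, we turn to confidence intervals. Put

$$
\widehat{\mathrm{se}}^2=h^2\sum_{l,m}v_lv_m\frac{\hat S(t_l+t_m)}{\hat S(t_l)\hat S(t_m)}.
$$

**Theorem 4.2.** *Let Assumptions 1, 2 and 4 hold along a sequence of distributions. Let $h=h_n\to0$ and $k_n=nh^\alpha\to\infty$ satisfy*

$$
\sqrt{k_n}\,\{h^\gamma+(\sigma/h)^q\}+r/\sqrt{k_n}\to0. \tag{4.4}
$$

*If $\mathbb P(|b-\theta|\le h)\to1$, then*

$$
\frac{\hat\theta(h,b)-\theta}{\widehat{\mathrm{se}}}\rightsquigarrow N(0,1),\qquad \widehat{\mathrm{se}}\asymp_p h/\sqrt{k_n}.
$$

*When $\alpha\ge2$, the pilot $b=\hat\theta$ satisfies this requirement.*

Since the sequence of distributions is arbitrary, the usual normal interval has correct size uniformly over the class. It needs no estimate of the EV index or of any feature of the noise.

To verify the claim in the Introduction, take $\alpha=2$, $\sigma\le n^{-a}$ and $r\le n^{1/2-a}$, with $0<a<1/2$. If $\gamma,q>1/a$, then $h=n^{-a/2}$ satisfies (4.4), and the interval has length of order $n^{-1/2}$.

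## 5 Conclusion

The frontier can be recovered from one noisy cross section without knowing the shape of the noise. We have found the threshold for identification, the exact exponent below that threshold, and the minimax error for small noise.

The results are pointwise in $x$, require noise that is independent of the firm, and treat the class constants as known. The classes restrict only the distribution given $X\le x$, so further structure across inputs could improve the sampling error. We have not settled identification at $\sigma\tau=1$, or the optimal small-noise rate when $\alpha<2$. The estimator of Section 3 is not designed for computation, and we report no numerical results.

---

## Appendix

## A Two Lemmas

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that the total variation distance satisfies $\mathrm{TV}\le H$.

In all lower bounds, the frontier is constant and $X$ has a fixed distribution, independent of $(Y^*,\varepsilon)$. A model is then a triple $(\theta,W,\varepsilon)$, and only the distribution of $Y$ matters.

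**Lemma A.1.** *Suppose two members of a class have frontier values $\theta_0,\theta_1$ and distributions $P_0,P_1$ of $Y$. If $H(P_0,P_1)\le1/(8\sqrt n)$ or $\mathrm{TV}(P_0,P_1)\le r/(8n)$, then $\mathcal R_n\ge|\theta_0-\theta_1|/2$.*

*Proof.* In the first case, the distributions of the two samples are within $\sqrt nH\le1/8$ in total variation.

In the second case, couple the samples maximally, one observation at a time. By Markov's inequality, they differ in more than $r$ places with probability at most $1/8$. Otherwise, replace the differing observations of the first sample by those of the second. The observed distributions are again within $1/8$.

Hence every estimator errs by at least $|\theta_0-\theta_1|/2$ with probability at least $7/16$ under one of the two models. ∎

We use the maximum principle in its extended form (Ransford, 1995). On the domains below, a subharmonic function that is bounded above, and has nonpositive upper limits at all but finitely many boundary points, is nonpositive. The point at infinity may be one of the exceptions.

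**Lemma A.2.** *The minimum in (3.1) is attained, $\kappa$ is continuous and nondecreasing, and (3.2) holds. Moreover, for $\rho<t<1$,*

$$
\omega_\rho(te^{i\vartheta})<\omega_\rho(-t)\qquad(\pi/2\le\vartheta\le3\pi/2,\ \vartheta\ne\pi). \tag{A.1}
$$

*Proof.* The maximum principle gives $-\operatorname{Re}s\le\omega_\rho(s)<1$ in $D_\rho$. Since $\omega_\rho(-t)\to1$ at both ends of $(\rho,1)$, the minimum is attained and lies in $[\rho,1)$.

*Continuity.* Let $\rho'<\rho$ and $\omega'(s)=\omega_{\rho'}(\rho's/\rho)$. This function is defined on $\{-\rho/\rho'<\operatorname{Re}s<0,\ |s|>\rho\}$, where it is at least $-(\rho'/\rho)\operatorname{Re}s$. Comparing boundary values gives $(\rho'/\rho)\omega_\rho\le\omega'\le\omega_\rho$ on $D_\rho$. On the rest of its domain, $\omega'\ge\rho'/\rho$. Therefore

$$
(\rho'/\rho)\kappa(\rho)\le\kappa(\rho')\le\kappa(\rho).
$$

*Small $\rho$.* Let $\omega^\circ(s)$ be $2/\pi$ times the angle subtended at $s$ by the segment $[-i\rho,i\rho]$. It is harmonic. It equals $0$ on the rays and $1$ on the semicircle, and is at most $4\rho/\pi$ on the line. Hence

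$$
\frac{t+(4/\pi)\arctan(\rho/t)}{1+4\rho/\pi}\le\omega_\rho(-t)\le t+\frac4\pi\arctan\frac\rho t.
$$

For $\rho<\pi/4$, the choice $t=2\sqrt{\rho/\pi}$ gives $\kappa\le4\sqrt{\rho/\pi}$. For larger $\rho$ this bound is trivial. As $\rho\to0$, the left side is much larger than $\sqrt\rho$ when $t\le\rho^{3/4}$, and equals $(1+o(1))(t+4\rho/(\pi t))$ otherwise. This proves (3.2).

*Proof of (A.1).* By symmetry, it suffices to take $\pi/2<\vartheta<\pi$. Let $s^\sharp$ be the reflection of $s$ in the ray with argument $\vartheta_0=(\vartheta+\pi)/2$, and put

$$
E=\{s:\ |s|>\rho,\ \pi/2<\arg s<\vartheta_0,\ \operatorname{Re}s^\sharp>-1\}.
$$

For $s\in E$, the point $s^\sharp$ is closer in angle to the negative axis, so both points lie in $D_\rho$.

The harmonic function $\omega_\rho(s^\sharp)-\omega_\rho(s)$ has nonnegative boundary values on $E$. It vanishes on the ray and on the circle. On the rest of the boundary, either its first term is $1$ or its second term is $0$. It is positive near the boundary point $it$, and hence on the whole arc $E\cap\{|s|=t\}$. Now take $s=te^{i\vartheta}$. ∎

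## B Proof of Theorem 3.1

Assumption 3 is equivariant under changes of scale, so we take $\sigma=1$ and $\tau=\rho$. In Steps 1–5, $\rho<1$.

**Step 1: A stability inequality.** Fix $\lambda>1$ with $\lambda^2\rho<1$. We show that any two members of the class satisfy

$$
|\theta_0-\theta_1|\le C_\lambda\,\Delta^{1-\kappa(\lambda^2\rho)},\qquad \Delta=\|\varphi_0-\varphi_1\|. \tag{B.1}
$$

Since $\theta$ is bounded, we may assume that $\Delta$ is small.

Assumption 3.1 gives $|M(s)|\le2$ for $|\operatorname{Re}s|\le1$. Since $\mathbb E\varepsilon=0$, it also gives

$$
|M(s)-1|\le|s|^2\sum_{j\ge2}\frac{\mathbb E|\varepsilon|^j}{j!}\le|s|^2\qquad(|s|\le1). \tag{B.2}
$$

For each of the two members, define

$$
A(s)=M(s)\exp\Big(\theta s+\sum_{j\ge0}a_js^{-j}\Big),\qquad |s|>\rho,\quad|\operatorname{Re}s|\le1.
$$

The identity in Assumption 3.2, once exponentiated, extends analytically to $\{\operatorname{Re}s>0,\ |s|>\rho\}$. It extends by continuity to the imaginary rays. On those rays, therefore, $\varphi(s)=(s/\rho)^{-\alpha}A(s)$ with the principal branch. Put

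$$
F(s)=\lambda^{-\alpha_0}A_0(\lambda s)A_1(s)-\lambda^{-\alpha_1}A_0(s)A_1(\lambda s).
$$

This function is single-valued and analytic on $\Omega=\{|s|>\lambda\rho,\ |\operatorname{Re}s|<1/\lambda\}$. It is continuous and bounded by $C$ on the closure of $\Omega$. On the imaginary rays,

$$
F(s)=(s/\rho)^{\alpha_0+\alpha_1}\{\varphi_0(\lambda s)\varphi_1(s)-\varphi_0(s)\varphi_1(\lambda s)\}.
$$

Take an integer $K\ge2B+1$. Then $|F(s)/s^K|$ is at most $C$ on $\Omega$ and at most $C\Delta$ on the rays.

The left half of $\Omega$ is $\lambda^{-1}D_{\lambda^2\rho}$. On it, the maximum principle applied to $\log|F(s)/s^K|$ gives

$$
|F(s)/s^K|\le C\Delta^{1-\omega_{\lambda^2\rho}(\lambda s)}.
$$

The mirror image of this bound holds on the right half. Let $t$ attain $\kappa'=\kappa(\lambda^2\rho)$. By (A.1), $|F|\le C\Delta^{1-\kappa'}$ on the entire circle $|s|=t/\lambda$.

By (B.2), we can write $A=e^\Lambda$ on the annulus $\rho<|s|<1$, where

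$$
\Lambda(s)=\theta s+\sum_{j\ge0}a_js^{-j}+\log M(s).
$$

The function $\Lambda$ is analytic on the annulus and uniformly bounded on its compact subsets. Its Laurent coefficient of $s$ is $\theta$, because $M'(0)=0$. Define

$$
\Xi(s)=(\alpha_1-\alpha_0)\log\lambda+(\Lambda_0-\Lambda_1)(\lambda s)-(\Lambda_0-\Lambda_1)(s).
$$

On the circle,

$$
|e^{\Xi(s)}-1|=\frac{|F(s)|}{|\lambda^{-\alpha_1}A_0(s)A_1(\lambda s)|}\le C\Delta^{1-\kappa'}.
$$

The circle is connected, so $\Xi$ stays within $C\Delta^{1-\kappa'}$ of a single element of $2\pi i\mathbb Z$. The coefficient of $s$ in $\Xi$ is $(\lambda-1)(\theta_0-\theta_1)$. Cauchy's estimate now gives (B.1). The case $\Delta=0$ proves identification.

**Step 2: The upper bound.** Let $n_x$ be the number of firms with $X_i\le x$ before outliers are inserted, and let $\hat\varphi^\circ$ be their empirical transform. Apply the inequality

$$
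\sup|g|^2\le\int(|g|^2+|g'|^2)
$$

to $g(y)=(\hat\varphi^\circ-\varphi)(iy)/(1+iy)$. Since $\mathbb E[Y^2\mid X\le x]\le C$, we obtain $\mathbb E[\|\hat\varphi^\circ-\varphi\|^2\mid n_x]\le C/n_x$.

The outliers change the empirical transform by at most $3r/n_x$. Thus $\|\hat\varphi-\varphi\|=O_p(\delta_n)$ uniformly.

The transform of the selected member is within $2\|\hat\varphi-\varphi\|+1/n$ of $\varphi$. Any two members used in $\mathrm{CI}_n$ are within $2\delta_n\log(1/\delta_n)$ of each other, and the true member is among them with probability tending to one. Apply (B.1) and let $\lambda\downarrow1$. This proves part 3 and the upper bound in part 2.

**Step 3: Two perturbations that almost cancel.** Fix $\ell\in(0,\rho)$. Write $D=D_{\rho-\ell}$, and redefine $\kappa'=\kappa(\rho-\ell)$.

The domain $D$ is simply connected and symmetric about the real axis. Hence there is an analytic function $\Phi$ with real part $\omega_{\rho-\ell}$ that satisfies $\Phi(\bar z)=\overline{\Phi(z)}$. By Schwarz reflection, it extends continuously to the boundary, except at the two corners. Put $N=\log(1/\delta_n)$ and

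$$
f(z)=\delta_n\,e^{N\Phi(z)}(z-1)^{-2}.
$$

Then $|f|\le|z-1|^{-2}$ on $D$, and $|f|=\delta_n|z-1|^{-2}$ on the imaginary rays.

Let $\Gamma_0$ be the pair of rays, $\Gamma_1$ the semicircle, and $\Gamma_2$ the line $\operatorname{Re}z=-1$, all oriented upward. For $u>0$, define

$$
\nu_j(u)=\frac1{2\pi i}\int_{\Gamma_j}f(z)e^{(z-\ell)u}\,dz,\qquad j=0,1,2.
$$

These functions are real by conjugate symmetry. Cauchy's theorem applies because $f$ is bounded at the corners and is $O(|z|^{-2})$ at infinity. It gives $\nu_2-\nu_1=\nu_0$. Direct estimation gives

$$
|\nu_1(u)|\le Ce^{-\ell u},\qquad|\nu_2(u)|\le Ce^{-(1+\ell)u},\qquad|\nu_0(u)|\le C\delta_ne^{-\ell u}. \tag{B.3}
$$

**Step 4: Two indistinguishable models.** For an integrable $\Pi\ge0$ on $(0,\infty)$, let $\mathrm{CP}(\Pi)$ denote the sum of the points of a Poisson process with intensity $\Pi$. Its log Laplace transform is $\int(e^{-su}-1)\Pi(u)\,du$.

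Let $Z$ be gamma with shape $2$ and rate $\rho$. Choose $\beta>0$ small and then $\eta>0$ small, both independent of $n$. For $k=0,1$, take independent components and set

$$
W_k=Z+\mathrm{CP}(\beta e^{-\ell u}-k\eta\nu_1),\qquad V_k=\mathrm{CP}(\beta e^{-(1+\ell)u}+k\eta\nu_2),
$$

$$
\varepsilon_k=\mathbb EV_k-V_k,\qquad\theta_k=-\mathbb EV_k.
$$

By (B.3), each intensity lies between zero and twice its value at $k=0$.

We check Assumption 3. First,

$$
\mathbb Ee^{|\varepsilon_k|}\le e^{\mathbb EV_k}\,\mathbb Ee^{V_k}\le\exp(2\beta+2\beta/\ell)\le2.
$$

Next, $Z$ alone has $\alpha=2$, $a_0=0$, $|a_j|\le2\rho^j$ and $\mathbb EZ^2=6/\rho^2$. The compound Poisson term adds to $\log\mathcal L(s)$ a constant of order $\beta+\eta$, together with

$$
\frac\beta{s+\ell}-\frac{k\eta}{2\pi i}\int_{\Gamma_1}\frac{f(z)}{s-(z-\ell)}\,dz.
$$

Since $|z-\ell|\le\rho$ on $\Gamma_1$, this changes $a_j$ by at most $C(\beta+\eta)\rho^j$. The change in $\mathbb EW^2$ and the value of $\theta_k$ are also $O(\beta)$. As $B\ge3$, both models belong to the class.

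Under model $k$, the variable $-Y$ has the distribution of $Z+\mathrm{CP}(\Pi+k\eta\nu_0)$, where $\Pi=\beta e^{-\ell u}+\beta e^{-(1+\ell)u}$. Two Poisson processes with intensities $\Pi$ and $\Pi'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt\Pi-\sqrt{\Pi'})^2\}$. Passing to a function of the process cannot increase $H$. Hence

$$
H^2(P_0,P_1)\le\eta^2\int\frac{\nu_0^2}{\Pi}\le\frac{C\eta^2}{\beta}\,\delta_n^2\le\frac{\delta_n^2}{64}
$$

for small $\eta$. Lemma A.1 applies whichever term attains the maximum in $\delta_n$.

**Step 5: The distance between the two frontiers.** By Fubini's theorem,

$$
\theta_0-\theta_1=\eta\int_0^\infty u\,\nu_2(u)\,du=\frac\eta{2\pi i}\int_{\Gamma_2}\frac{f(z)}{(z-\ell)^2}\,dz.
$$

Let $t$ attain $\kappa'$. Deform $\Gamma_2$ into the left semicircle of radius $t$ and the imaginary rays beyond $\pm it$. The rays contribute $O(\delta_n)$.

On the real segment, $\Phi$ is real and has a minimum at $-t$. The first nonzero term in the Taylor series of $\Phi-\kappa'$ at $-t$ therefore has an even order $m\ge2$ and a real coefficient. Along the semicircle,

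$$
\Phi(-te^{i\vartheta})=\kappa'-c_*\vartheta^m+O(|\vartheta|^{m+1}),
$$

with $c_*$ real and nonzero. By (A.1), $c_*>0$ and $\operatorname{Re}\Phi<\kappa'$ everywhere else on the semicircle. The remaining factors of the integrand are continuous and nonzero at $-t$.

Laplace's method shows that the semicircle contributes a nonzero constant times $(1+o(1))\,\delta_ne^{N\kappa'}N^{-1/m}$. Consequently, for large $n$,

$$
\mathcal R_n\ge c\,\delta_n^{1-\kappa(\rho-\ell)}\big/\sqrt{\log(1/\delta_n)}.
$$

Letting $\ell\downarrow0$ completes part 2.

**Step 6: Failure of identification.** Suppose $\rho>1$. Choose $a\in(1,\rho)$ and let $V=\mathrm{CP}(\beta e^{-au})$. For small $\beta$, the calculations in Step 4 show that both

$$
(\theta,W,\varepsilon)=(-\mathbb EV,\ Z,\ \mathbb EV-V)\qquad\text{and}\qquad(\theta,W,\varepsilon)=(0,\ Z+V,\ 0)
$$

belong to the class. In both, $Y=-Z-V$. This proves part 1. ∎

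## C Proof of Theorem 4.1

For $a\in\{1,3\}$, define the following sums from the sample before outliers are inserted:

$$
S_a(t)=\frac1n\sum_ie^{t(Y_i-\theta)/h}\,1\{X_i\le x,\ Y_i\le\theta+ah\}.
$$

Put

$$
\zeta(h)=h^{-\alpha}\max_{a,l}|S_a(t_l)-\mathbb ES_a(t_l)|,\qquad e(h)=h^\gamma+\Big(\frac\sigma h\Big)^q+\frac r{nh^\alpha}+\zeta(h).
$$

**Step 1: The means.** Let $T(s)=\sum_{j<q}s^j\,\mathbb E\varepsilon^j/j!$ and $\mu_h(t)=p_0\mathcal L(t/h)T(t/h)$. We claim that, for each fixed $t>0$,

$$
|\mathbb ES_a(t)-\mu_h(t)|\le Ch^\alpha(\sigma/h)^q. \tag{C.1}
$$

For $w\ge0$ and $v\in\mathbb R$, we have

$$
e^{-tw}\Big|e^{tv}1\{v\le w+a\}-\sum_{j<q}\frac{(tv)^j}{j!}\Big|\le\frac{C|v|^q}{(1+w)^q}. \tag{C.2}
$$

For $v\le1$, this follows from Taylor's theorem. For $v>1$, the polynomial is at most $Cv^q$. If also $v\le w+3$, then

$$
e^{-t(w-v)}\le C\{2+(w-v)_+\}^{-q}\le Cv^q(1+w)^{-q}.
$$

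This proves (C.2).

Assumption 4.2 implies $G(u)\le Cu^\alpha$ for all $u\ge0$. Since $\alpha<q$,

$$
\mathbb E(1+W/h)^{-q}=q\int_0^\infty G(hu)(1+u)^{-q-1}\,du\le Ch^\alpha.
$$

Substitute $w=W/h$ and $v=\varepsilon/h$ in (C.2), and use independence. This gives (C.1).

The remainder bound in Assumption 4.2 extends to all $u\ge0$ with a larger constant. Hence

$$
\mathcal L(s)=s\int_0^\infty e^{-su}G(u)\,du=\sum_{j=0}^Jc_j\Gamma(\alpha+j+1)s^{-\alpha-j}+O(s^{-\alpha-\gamma}).
$$

Moreover, $T(s)$ is a polynomial in $\sigma s$ with bounded coefficients, constant term one, and no linear term. For small $h$ and $\sigma/h$, it follows that $\mu_h(t)\asymp h^\alpha$ and

$$
\log\mu_h(t)=-\alpha\log t+\sum_{\substack{-J\le j\le q-1\\ j\ne1}}A_jt^j+O\{h^\gamma+(\sigma/h)^q\},
$$

where the $A_j$ do not depend on $t$. The weights in (4.1) remove every term except the remainder:

$$
\sum_lv_l\log\mu_h(t_l)=O\{h^\gamma+(\sigma/h)^q\}. \tag{C.3}
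$$

Finally, $\operatorname{Var}S_a(t)\le\mathbb ES_a(2t)/n$. Thus

$$
\mathbb E\zeta(h)^2\le C/(nh^\alpha)\qquad(\sigma\le h\le1). \tag{C.4}
$$

**Step 2: One bandwidth.** Let $S^\circ(t)=n^{-1}e^{-t\theta/h}\hat S(t)$. If $|b-\theta|\le h$, the truncation point $b+2h$ lies between $\theta+h$ and $\theta+3h$. Every summand of $nS^\circ(t)$ then lies in $[0,e^{3t}]$, so

$$
S_1(t)-Cr/n\le S^\circ(t)\le S_3(t)+Cr/n. \tag{C.5}
$$

By (4.1), $\hat\theta(h,b)-\theta=h\sum_lv_l\log S^\circ(t_l)$. Combining (C.1), (C.3) and (C.5), we find constants $\eta_0,C_0>0$ such that

$$
e(h)\le\eta_0\quad\Longrightarrow\quad\sup_{|b-\theta|\le h}|\hat\theta(h,b)-\theta|\le C_0\,h\,e(h). \tag{C.6}
$$

This implication is deterministic, so $b$ may depend on the data.

**Step 3: The recursion.** Choose $h_0\le1$ small enough that $4h_0^\gamma\le\eta_0$, $8C_0h_0^\gamma\le1$, and $G(h_0/2)\ge(h_0/2)^q/(2B)$ throughout the class. For large $n$,

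$$
\mathbb P(X\le x,\ Y\ge\theta-h_0)\ge2a_*,\qquad\mathbb P(X\le x,\ Y>\theta+h_0)\le(\sigma/h_0)^q\to0.
$$

Since $r/n\to0$, we have $|b_0-\theta|\le h_0$ with probability tending to one uniformly.

For $K\ge1$, let

$$
h_*=\max\Big\{(K/n)^{1/(\alpha+2\gamma)},\ \sigma^{q/(q+\gamma)},\ (r/n)^{1/(\alpha+\gamma)}\Big\}.
$$

Let $j_*$ be the last index with $h_j\ge h_*$. The recursion does not stop before $j_*$.

For $j\le j_*$, the second and third terms of $e(h_j)$ are at most $h_j^\gamma$. By (C.4), Chebyshev's inequality and a geometric sum, $\zeta(h_j)\le h_j^\gamma$ for all $j\le j_*$ except with probability $C/K$. On this event, $e(h_j)\le4h_j^\gamma$ for all $j\le j_*$.

Work on this event and on $|b_0-\theta|\le h_0$. We show by induction that

$$
|\hat\theta_j-\theta|\le4C_0h_j^{1+\gamma}\qquad(j\le j_*).
$$

The case $j=0$ is (C.6). If the bound holds at $j-1$, then $|\hat\theta_{j-1}-\theta|\le h_j$. By (C.6), the next unrestricted estimate is within $4C_0h_j^{1+\gamma}$ of $\theta$. It therefore lies in the allowed interval and equals $\hat\theta_j$.

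All moves after $j_*$ total at most $8C_0\sum_{j\ge j_*}h_j^{1+\gamma}$. Hence $|\hat\theta-\theta|\le Ch_*^{1+\gamma}$, which proves part 1.

**Step 4: The noise lower bound.** Let $W$ have distribution function $G_0(u)=u^\alpha$ on $[0,1]$. Put $h=\sigma^{q/(q+\gamma)}$ and $\eta=h^\gamma$. Let $V$, independent of $W$, equal $h$ with probability $\eta$ and zero otherwise.

The models $(0,\ W,\ \eta h-V)$ and $(\eta h,\ W+V,\ 0)$ give the same $Y$. In the first,

$$
\mathbb E|\eta h-V|^q\le\eta h^q=\sigma^q.
$$

In the second, the shortfall has distribution function $(1-\eta)u^\alpha+\eta G_0(u-h)$ on $[0,1]$. The last term is at most $\eta u^\alpha1\{u\ge h\}\le u^{\alpha+\gamma}$.

Both models therefore belong to the class for small $\sigma$. Their frontiers differ by $h^{1+\gamma}$, which proves part 2.

**Step 5: The sampling and outlier lower bounds.** Let $\alpha\ge2$ and $\varepsilon=0$. Put $\chi(v)=\min\{1,(2-v)_+\}$ and $\delta=\eta h^{1+\gamma}$, where $h$ is small and $\eta$ is now a small constant.

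In model 0, the variable $-Y$ has distribution function $G_0$. In model 1, it has distribution function $G_0(u+\delta\chi(u/h))$ for $u\ge-\delta$. The two frontiers are $0$ and $\delta$.

In model 1, the distribution function of the shortfall equals $G_0(w)$ for $w\le h$, and lies between $G_0(w-\delta)$ and $G_0(w)$ otherwise. It thus differs from $w^\alpha$ by at most $\alpha\eta w^{\alpha+\gamma}$ on $[0,1]$, so the model belongs to the class.

The two densities of $-Y$ agree beyond $2h$. Their ratio is $1+O(\delta/u)$ on $[\delta,2h]$, and each has mass $O(\delta^\alpha)$ below $\delta$. Consequently,

$$
H^2\le C\delta^\alpha+C\delta^2\int_\delta^{2h}u^{\alpha-3}\,du,\qquad\mathrm{TV}\le C\delta h^{\alpha-1}.
$$

Apply Lemma A.1 with the following bandwidths:

- For $\alpha>2$, take $h=n^{-1/(\alpha+2\gamma)}$. Then $H^2\le C\eta^2/n$.
- For $\alpha=2$, take $h=(n\log n)^{-1/(2+2\gamma)}$. Then $H^2\le C\eta^2/n$ for large $n$.
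- For $r\ge1$, take $h=(r/n)^{1/(\alpha+\gamma)}$. Then $\mathrm{TV}\le C\eta r/n$.

Together with parts 1 and 2, these bounds prove part 3. ∎

## D Proof of Theorem 4.2

Passing to a subsequence, we may assume that $\alpha$ and $c_0$ converge. Let $\mu(t)=p_0c_0\Gamma(\alpha+1)t^{-\alpha}$, evaluated at their limits. Step 1 of Appendix C gives $h^{-\alpha}\mathbb ES_1(t)\to\mu(t)$ for each fixed $t$.

The difference $S_3(t)-S_1(t)$ is nonnegative. By (C.1), its mean is at most $Ch^\alpha(\sigma/h)^q$. Thus (C.5) and (4.4) imply

$$
h^{-\alpha}\{S^\circ(t)-S_1(t)\}=o_p(k_n^{-1/2}).
$$

Linearizing the logarithms and using (C.1) and (C.3), we obtain

$$
\frac{\sqrt{k_n}}h\{\hat\theta(h,b)-\theta\}=\sqrt{k_n}\sum_lv_l\,\frac{S_1(t_l)-\mathbb ES_1(t_l)}{\mathbb ES_1(t_l)}+o_p(1).
$$

The leading term is a sum of $n$ independent centered variables, each bounded by $C/\sqrt{k_n}$. Its variance converges to

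$$
\Sigma=\sum_{l,m}v_lv_m\frac{\mu(t_l+t_m)}{\mu(t_l)\mu(t_m)}=p_0c_0\int_0^\infty\Big(\sum_l\frac{v_le^{-t_lu}}{\mu(t_l)}\Big)^2\alpha u^{\alpha-1}\,du.
$$

Distinct exponentials are linearly independent and $v\ne0$, so $\Sigma>0$. Lindeberg's theorem gives the limit $N(0,\Sigma)$.

Also, $h^{-\alpha}S^\circ(t)\to\mu(t)$ in probability for each fixed $t$. Hence $k_n\widehat{\mathrm{se}}^2/h^2\to\Sigma$ in probability, which proves the first claim.

If $\alpha\ge2$, then $R_n\le n^{-1/\alpha}+\sigma+(r/n)^{1/\alpha}$. This is $o(h)$ by (4.4) and $k_n\to\infty$. Theorem 4.1 then shows that $\hat\theta$ is a valid pilot. ∎

## E Proof of Proposition 2.1

Given $X\le x$, we have $W=\psi(x)-\psi(X)+U$. Monotonicity and the positive partial derivatives imply that, for small $w$, the event $\{W\le w\}$ confines $(X,U)$ to a small neighborhood of $(x,0)$.

Write $(x-X,U)=t(z',z_0)$, where $z=(z',z_0)$ lies in the unit simplex. Near $t=0$, the variable $W$ is a smooth function of $(t,z)$ with positive derivative in $t$. By the implicit function theorem,

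$$
\{W\le w\}=\{t\le wR(w,z)\}
$$

for a smooth positive function $R$. Rescaling $t$ and writing $\alpha=\alpha_0+d$ gives

$$
p_0G(w)=w^\alpha\int\!\!\int_0^1R^\alpha\,t^{\alpha-1}z_0^{\alpha_0-1}\,g(x-twRz',\ twRz_0)\,dt\,dz.
$$

The double integral is smooth in $w$ and positive at $w=0$. Taylor's theorem gives the required expansion near zero, and enlarging $B$ extends it to $[0,1]$. ∎
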